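# A counting proof of the existence theorem of complementary pivot theory

Claude

*Autonomous unpublished manuscript*

Todd proved that a semi-primoid and a semi-duoid of the same order on a non-empty finite set have an even number of common vertices. This paper proves the theorem by a single count, which uses only the two definitions and the fact that a non-empty finite set has an even number of subsets. The objects counted also give the convergence of Todd's algorithm. Both arguments apply unchanged to systems which are only complete with respect to one facet.

## 1. Introduction

Complementary pivoting began with the work of Lemke and Howson [6] on bimatrix games, and was carried over to fixed point problems by Scarf [9]. Todd [10] brought these methods under one theorem: a "pivot-in" system and a "pivot-out" system share an even number of vertices. One shared vertex therefore guarantees another.

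Todd's proof constructs a graph of pivot steps and determines its nodes of odd degree. Arguments of the same kind are used for Euler complexes by Edmonds [1] and by Edmonds and Sanità [2], for oriented systems by Végh and von Stengel [11], and recently for a matroid form of Sperner's lemma by Ishizuka [3]. A second approach uses chains modulo 2, as in Ivanov's treatment of the theorems of Sperner and Scarf [4, 5]. Applied to Todd's theorem, it rests on the fact that every cycle in a simplex is a boundary.

The proof given here needs neither a graph nor a decomposition of cycles. We take a vertex from each system, delete a fixed element from both, and count the sets lying between the two results. Singling out one element is the device of Lemke and Howson. Detecting the equality of two sets by the parity of the interval between them is Möbius inversion modulo 2 (see [8]). The contribution of this paper is their combination, which I have not seen used for this theorem. The results themselves are Todd's.

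Sections 2 to 4 recall the definitions, two examples and the problem. In Section 5 we prove the theorem and compare the proof with the earlier ones. In Section 6 we recover Todd's algorithm, and in Section 7 we treat incomplete systems. The separate question of lower bounds on the number of iterations [10, Section 8] is not considered. No proof below depends on a cited result.

## 2. Notation and definitions

Throughout, $S$ is a non-empty finite set whose elements are called *facets*, and an $m$-set is a subset of $S$ with $m$ elements. The letters $\pi$ and $\delta$ denote collections of $n$-sets, whose members are called *vertices*. We write $T\cup e$ for $T\cup\{e\}$ and $T-e$ for $T\setminus\{e\}$, whether or not $e\in T$. The following definitions are those of [10].

**Definition 2.1.** $\pi$ is a *semi-primoid* of order $n$ on $S$ if

(PI) each $(n+1)$-set includes an even number of vertices of $\pi$.

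**Definition 2.2.** $\delta$ is a *semi-duoid* of order $n$ on $S$ if

(PO) each $(n-1)$-set is included in an even number of vertices of $\delta$.

The even numbers may exceed two. The assumption $S\ne\emptyset$ is tacit in [10]. It is necessary, since for empty $S$ the collections $\pi=\delta=\{\emptyset\}$ satisfy both definitions and share one vertex.

## 3. Examples

Both examples are taken from [10].

**Example 3.1.** The $n$-subsets of an $(n+1)$-set $V$ form a semi-duoid, because an $(n-1)$-set lies in two of them or in none. It is called the *simplicial duoid* of $V$.

**Example 3.2.** On $S=\{1,\dots,6\}$, let

$$\pi=\{125,126,134,146,234,235,236,245,345,456\},$$
$$\delta=\{123,126,136,145,146,156,235,256,345,346\}.$$

These are a semi-primoid and a semi-duoid of order 3. They share the four vertices $126$, $146$, $235$ and $345$.

## 4. The generalized complementary pivot problem

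The *generalized complementary pivot problem* (GCPP) is the following. Given a semi-primoid $\pi$ and a semi-duoid $\delta$ of order $n$ on $S$, and a vertex $G\in\pi\cap\delta$, find a vertex $H\in\pi\cap\delta$ other than $G$.

In [10] the vertex $G$ is removed from one of the two collections, and a common vertex of the remaining collections is sought. This is the same problem. Its applications to games, linear complementarity and fixed points are described in [10, Section 4].

## 5. The existence theorem

**Theorem 5.1** (Todd [10, Theorem 5.3]). *Let $\pi$ be a semi-primoid and $\delta$ a semi-duoid of order $n$ on a non-empty finite set $S$. Then $|\pi\cap\delta|$ is even.*

**Proof.** Fix $e\in S$, and let $N$ be the number of triples $(P,X,D)$ with

$$P\in\pi,\qquad D\in\delta,\qquad P-e\ \subseteq\ X\ \subseteq\ D-e. \tag{1}$$

Choose $X\subseteq S-e$ first; its size must be $n$ or $n-1$. Then $P\subseteq X\cup e$ and $D\supseteq X$ are chosen independently. If $|X|=n$, the number of choices of $P$ is even by (PI). If $|X|=n-1$, the number of choices of $D$ is even by (PO). So $N$ is even.

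Now choose $P$ and $D$ first. The number of choices of $X$ is zero or a power of two. It is odd exactly when $P-e=D-e$, which means $P=D$ since $|P|=|D|$. So $N\equiv|\pi\cap\delta| \pmod 2$. ∎

**Corollary 5.2.** *Every instance of the GCPP has an odd number of solutions, and hence at least one.*

**Proof.** The number of solutions is $|\pi\cap\delta|-1$. ∎

We compare this proof with the two approaches mentioned in the introduction.

(a) The proof in [10] sorts the pairs $(P,D)$ with $P\subseteq D\cup e$ into types and defines adjacency between them by four clauses. It then checks that adjacency is symmetric, computes the parity of each degree, and applies the handshaking lemma. The same pairs occur in (1), but our count never passes from one pair to another. Thus no pivot step or adjacency is defined, and there is no symmetry check or degree lemma. Nor do we ask whether $e$ belongs to $P$ or to $D$.

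(b) The shortest proof by chains that I know first decomposes $\delta$ into simplicial duoids; the existence of such a decomposition is announced in [10, Section 2]. Form the symmetric difference of $\delta$ with the simplicial duoids of all sets $D\cup e$, where $e\notin D\in\delta$. By Example 3.1 and closure under symmetric difference, the result is a semi-duoid. One checks that all its vertices contain $e$, and then that such a semi-duoid is empty. Finally one applies (PI) to each simplicial duoid and adds the parities. The count (1) requires none of these intermediate facts about semi-duoids.

The arguments are nevertheless related. The decomposition in (b) expresses the classical identity $\partial c+c\partial=1$, where $\partial$ is the boundary operator and $c$ is the cone with apex $e$ (see [7, §8]). For fixed $P$ and $D$, the triples with $|X|=n$ and with $|X|=n-1$ give the coefficients of $P$ in $\partial cD$ and in $c\partial D$, respectively. The saving comes from recognizing the two terms as one interval of sets. The operators can then be dropped, and no cancellation is left to verify.

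## 6. The generalized complementary pivot algorithm

Each half of the proof of Theorem 5.1 pairs off triples. Alternating between the two pairings solves the GCPP. From now on, a *triple* is one satisfying (1).

We break ties by Todd's rule. Fix a total order on $S$. List the vertices of $\pi$ within a given $(n+1)$-set in increasing order of the omitted facet. List the vertices of $\delta$ containing a given $(n-1)$-set in increasing order of the added facet. Each list has even length, and we call its first and second members *mates*, likewise its third and fourth, and so on.

**Definition 6.1.** Let $(P,X,D)$ be a triple.

(a) To *pivot* is to replace $P$ by its mate in the list for $X\cup e$ if $|X|=n$, and to replace $D$ by its mate in the list for $X$ if $|X|=n-1$.

(b) If $P\ne D$, then $P-e$ is a proper subset of $D-e$. These sets therefore have sizes $n-1$ and $n$, and $X$ is one of them. To *switch* is to replace $X$ by the other.

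Each operation produces a different triple and is its own inverse.

**Algorithm 6.2.** Given an instance of the GCPP and a facet $e$, find a solution.

*Step 1.* Set $(P,X,D)=(G,G-e,G)$.

*Step 2.* Pivot. If now $P=D$, stop with $H=P$.

*Step 3.* Switch, and return to Step 2.

**Proof of finite convergence.** We use the path argument of [6]. Join each triple to its pivot and, when $P\ne D$, to its switch. These two neighbours are distinct, since only a switch changes $X$. In the resulting finite graph the triples $(H,H-e,H)$, for $H\in\pi\cap\delta$, have degree one, and all others have degree two. The component of $(G,G-e,G)$ is therefore a path whose edges are alternately pivots and switches, beginning and ending with a pivot. The algorithm follows this path and stops at its other end, which is $(H,H-e,H)$ for some $H\in\pi\cap\delta$ other than $G$. ∎

This algorithm makes the same pivots as Todd's. The first is made in the list for $G-e$ if $e\in G$, and in the list for $G\cup e$ otherwise. While $P\ne D$ we have $P-e=P\cap D$ and $D\cup e=P\cup D$. The later pivots therefore alternate between the lists for $P\cap D$ and $P\cup D$, as in [10, Section 6].

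**Example 6.3.** In Example 3.2 take the natural order, $G=146$ and $e=2$. The algorithm reaches $H=345$ in seven pivots, in agreement with the computation in [10].

| Pivot | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $X$ | 146 | 16 | 156 | 15 | 145 | 45 | 345 |
| $P$ after the pivot | 126 | 126 | 125 | 125 | 245 | 245 | 345 |
| $D$ after the pivot | 146 | 156 | 156 | 145 | 145 | 345 | 345 |

## 7. Incomplete pivoting structures

Now let $\pi$ and $\delta$ be arbitrary collections of $n$-sets, and let $e\in S$. Following [10], call them *complete with respect to $e$* if the following hold whenever $P\in\pi$, $D\in\delta$ and $P\subseteq D\cup e$:

(a) if $P\cup D\cup e$ is an $(n+1)$-set, it includes an even number of vertices of $\pi$;

(b) if $(P\cap D)-e$ is an $(n-1)$-set, it is included in an even number of vertices of $\delta$.

Todd treats this case [10, Theorem 7.1] by embedding the collections in a semi-primoid and a semi-duoid on a larger set. Our arguments apply to $\pi$ and $\delta$ directly.

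**Theorem 7.1.** *If $\pi$ and $\delta$ are complete with respect to $e$, then $|\pi\cap\delta|$ is even. Algorithm 6.2, run with this facet $e$ from any $G\in\pi\cap\delta$, stops at another common vertex.*

**Proof.** Sections 5 and 6 need (PI) and (PO) only for those $X$ which occur in some triple $(P,X,D)$. Any triple has $P\subseteq D\cup e$. If $|X|=n$, then $X=D$ and $X\cup e=P\cup D\cup e$, so (a) supplies the required instance of (PI). If $|X|=n-1$, then $X=P-e=(P\cap D)-e$, so (b) supplies the required instance of (PO). ∎
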